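# Quadratic Networks with Small Weight Decay Overfit at Rate $(n/d^2)^{2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer quadratic networks are a standard model of feature learning. Their test error is known when the number of examples $n$ is proportional to the square of the input dimension $d$. For $d\ll n\ll d^2$ and small weight decay, Defilippis et al. conjectured a scaling law in which fitting the label noise costs an excess risk of order $(n/d^2)^{2/5}$. In this paper we prove this law, with upper and lower bounds that match up to constants, whenever $n$ is separated from $d$ and $d^2$ by polylogarithmic factors. The result concerns the network itself on Gaussian inputs, and no Gaussian equivalence is assumed. It covers the minimum norm interpolant and all second-order critical points of networks of width at least $d$. The proof bounds every residual that passes the spectral test for global optimality, and then locates the learned weights at the edge of the spectrum of one random matrix.

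## 1 Introduction

Explaining why neural networks can fit noisy labels and still predict well is a central problem in learning theory. Sharp answers are available for several linear models [1, 2], but much less is known when the features are learned. Quadratic networks are a natural first case. Weight decay turns their training into a trace norm regularized problem, whose test error has been computed in the limit $n\asymp d^2$ [3].

Scaling laws concern the much wider range in which $n$ is an arbitrary power of $d$. Defilippis et al. [4] derived a phase diagram for this range by applying the state evolution equations of approximate message passing outside the regime where they are proved. They conjectured that the predictions remain valid. The same method was later applied to narrow networks [5]. For small weight decay and $d\ll n\ll d^2$, the predicted risk contains a term $(n/d^2)^{2/5}$. Interpolation would then be consistent, and yet more data would eventually hurt.

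Existing proofs do not reach this prediction. For measurement matrices with independent Gaussian entries, the bound of [6] on minimum trace norm interpolation stays at the noise level. The bound of [7] tends to zero only for matrices whose aspect ratio does. A quadratic network has square measurement matrices, and their entries are dependent. The universality arguments behind [3, 8] handle this dependence at leading order when $n\asymp d^2$. Here the answer is decided by a correction that is polynomially small in $d$.

In this paper we prove the prediction. If the noise has variance $\sigma^2$ and the target has eigenvalues $s_j$, the excess risk is at most a constant times

$$\sum_j\min\Big\{s_j^2,\ \frac{\sigma^2d}{n}\Big\}+\sigma^2\Big(\frac n{d^2}\Big)^{2/5}+\frac{\sigma^2d\log^{12}d}{n}.$$

When the middle term dominates, it is also a lower bound. For the power-law targets of [4] this leads to the exact order of the risk in both of the phases involved.

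Sec. 2 describes the model and the conjecture. Sec. 3 states the intermediate results and the risk bounds. All proofs are in the Appendix.

## 2 Background and Problem Setting

Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors, the rows of a matrix $X$. For symmetric $S$ and $\alpha\in\mathbb R^n$ set

$$\mathcal Z(S)=\big(x_i^\top Sx_i-\operatorname{tr}S\big)_{i\le n},\qquad \mathcal Z^*(\alpha)=\sum_i\alpha_i(x_ix_i^\top-I).$$

The labels are $y=\mathcal Z(S_\star)+\xi$. The target $S_\star\succeq0$ has eigenvalues $s_1\ge\dots\ge s_d$, and $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. A network with weights $W=[w_1\cdots w_h]$ computes $\sum_j\big((w_j^\top x)^2-|w_j|^2\big)$, and is trained by minimizing

$$\tfrac12|y-\mathcal Z(WW^\top)|^2+\lambda\|W\|_F^2. \tag{1}$$

Up to normalization, this is the model of [3, 4]. The excess risk of $S=WW^\top$ is $\mathcal R(S)=2\|S-S_\star\|_F^2$.

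We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual vector norms and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless stated otherwise. We take $d$ large. "With high probability" (w.h.p.) means with a failure probability bounded by a function of $d$ alone that tends to zero.

### 2.1 Convex Formulation

For $\lambda>0$, a *solution* is a minimizer of

$$\tfrac12|y-\mathcal Z(S)|^2+\lambda\operatorname{tr}S\quad\text{over } S\succeq0. \tag{2}$$

For $\lambda=0$, a solution is a matrix $S\succeq0$ of least trace with $\mathcal Z(S)=y$, that is, an interpolating network of least norm. The following criterion is known. See [9] for semidefinite problems, [10] for trace norm regularization and [11] for quadratic networks.

**Proposition 1 (Optimality Criterion).** *Let $\lambda>0$, $S\succeq0$ and $\alpha=(y-\mathcal Z(S))/\lambda$. Then $S$ is a solution if and only if*

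$$\mathcal Z^*(\alpha)\preceq I\quad\text{and}\quad\langle\alpha,\mathcal Z(S)\rangle=\operatorname{tr}S. \tag{3}$$

*If $h\ge d$, this holds for $S=WW^\top$ at every second-order critical point $W$ of (1).*

### 2.2 The Conjectured Scaling Law

Let $s_j=j^{-\gamma}$ with $\gamma>1/2$, and fix $\sigma$. For $d\ll n\ll d^2$ and weight decay below the noise level, which in our normalization means $\lambda\ll\sigma\sqrt{nd}$, Result 1 of [4] predicts

$$\mathcal R(\hat S)\asymp\Big(\frac dn\Big)^{1-\frac1{2\gamma}}+\Big(\frac n{d^2}\Big)^{2/5}. \tag{4}$$

The two terms are called Phases IV and V there. To prove (4) we answer two questions.

- **How much norm does the noise require?** The answer is about $\frac\sigma2\sqrt{n/d}$, and we need it with a relative error as small as the risk.
- **Why does a nearly minimal norm imply a small risk?** The set of networks that fit the noise efficiently depends on the inputs, so a uniform deviation bound does not apply to it directly.

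## 3 Analysis

Put $\ell=\log d$ and

$$\omega=\Big(\frac n{d^2}\Big)^{2/5},\qquad \tau=\sum_j\min\Big\{\frac{s_j^2}{\sigma^2},\frac dn\Big\}+\frac{d\,\ell^{12}}n,\qquad\rho=\tau+\omega .$$

Throughout we assume that

$$\rho\le\ell^{-12}. \tag{5}$$

The argument has four steps.

- (Prop. 2) We count the eigenvalues near the edge of a matrix $M$ built from a coarsened copy of the noise.
- (Props. 3 and 4, Thm. 5) We bound the correlation between the noise and any vector that passes the test $\mathcal Z^*(\alpha)\preceq I$. This answers the first question.
- (Prop. 6) We show that the inputs keep enough randomness after conditioning on $M$. This answers the second.
- (Thm. 7) We deduce upper and lower bounds on the risk.

The exponent comes from a balance. A network spread over the top $p$ eigenvectors of $M$ loses a fraction $(p/d)^{2/3}$ of the best correlation with the noise. Correcting its remaining training error costs a fraction $n/(pd)$ of its norm. When these are equal, both equal $\omega$.

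**Remark.** Bounding the norm of an interpolant, and then the risk of all interpolants of that norm, is the scheme of [1, 2, 7]. Those papers apply Gaussian comparison to the measurement operator, which is not Gaussian here. The existence of a positive semidefinite interpolant is a version of ellipsoid fitting [8, 12]. Thm. 5 also bounds its trace, with the sharp leading constant and relative error $O(\rho)$.

Except in the statements of Sec. 3.4, we rescale so that $\sigma=1$.

### 3.1 The Spectral Edge of the Noise

Write $S_\star=S_{\rm hd}+S_{\rm tl}$, where $S_{\rm hd}$ keeps the eigenvalues larger than $\sqrt{d/n}$. Then $\operatorname{rank}S_{\rm hd}\le\rho n/d$ and $\|S_{\rm tl}\|_F^2\le\tau$. We treat $\zeta=\xi+\mathcal Z(S_{\rm tl})$ as the noise.

Sort the examples by $\xi_i$ and cut them into consecutive groups $b$ of sizes $n_b\in[n_0,2n_0]$, where $n_0=\lceil d\ell^4\rceil$. Let $\mathcal G\subset\mathbb R^n$ be the space of vectors that are constant on each group. Let $\bar\xi$ be the projection of $\xi$ on $\mathcal G$, and set

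$$\theta=\bar\xi/|\bar\xi|,\qquad M(\alpha)=\mathcal Z^*(\alpha)/\sqrt d,\qquad M=M(\theta),\qquad p=\lceil d\rho^{3/2}\rceil .$$

The point of the grouping is that $M$ depends on the inputs only through the matrices $\Sigma_b=n_b^{-1}\sum_{i\in b}x_ix_i^\top$.

**Proposition 2 (Eigenvalues at the Edge).** *W.h.p., $\|M\|\le2+C\rho$, the $p$ largest eigenvalues of $M$ are at least $2-C\rho$, and for every $\eta\ge\rho$ at most $Cd\eta^{3/2}$ eigenvalues are at least $2-\eta$.*

Let $V\in\mathbb R^{d\times p}$ contain orthonormal eigenvectors for the $p$ largest eigenvalues.

### 3.2 Vectors that Pass the Optimality Test

Let $k=\lfloor d/\ell^2\rfloor$. For a set $J$ of examples, let $Q_J$ be the projector on the orthogonal complement of $\{x_i:i\in J\}$. The range of $V$ is invariant under $M(\theta)$. It is far from invariant under $M(\nu)$ whenever $\nu$ is spread out and nearly orthogonal to $\theta$.

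**Proposition 3 (No Common Invariant Subspace).** *W.h.p.,*

$$\|Q_J(M(\nu)+aI)V\|_*\ge cp$$

*for all $|J|=k$, all $|a|\le d$, and all unit vectors $\nu$ that vanish on $J$ and satisfy $|\nu|_\infty\le\ell^5/\sqrt d$ and $|\langle\nu,\theta\rangle|\le1/\ell$.*

Moving away from $\theta$ therefore creates a direction in which $V$ can be improved. For $\beta\in\mathbb R^n$, let $J$ index its $k$ largest entries in absolute value. Let $\beta_J$ be its restriction to $J$ and $\beta'=\beta-\beta_J$. Define

$$N(\beta)=|\beta'|+\frac{|\beta_J|_1}{\ell^2\sqrt d},\qquad \operatorname{gap}(\beta)=\lambda_{\max}(M(\theta+\beta))-\frac1p\operatorname{tr}V^\top M(\theta+\beta)V\ \ge 0.$$

**Proposition 4 (Quadratic Growth).** *W.h.p., $\operatorname{gap}(\beta)\ge cN(\beta)^2$ for all $\beta\perp\zeta$ with $\sqrt\rho\le N(\beta)\le\ell\sqrt\rho$.*

Convexity turns this local statement into a global one.

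**Theorem 5 (The Cost of Fitting Noise).** *W.h.p., every $\alpha$ with $\mathcal Z^*(\alpha)\preceq I$ satisfies*

$$\langle\alpha,\zeta\rangle\le\tfrac12(1+C\rho)\sqrt{n/d}.$$

*Moreover, there is $S\succeq0$ with $\mathcal Z(S)=\zeta$ whose trace obeys the same bound.*

### 3.3 Randomness Left after Conditioning

Let $\mathcal F$ be the $\sigma$-field generated by $\xi$ and the $\Sigma_b$. Given $\mathcal F$, the examples of each group can still be mixed by a uniformly random rotation. This yields a conditional form of the classical low $M^*$ estimate (see [13]). Let $w(K)=\mathbb E\sup_{D\in K}\langle G,D\rangle$, where $G$ is a standard Gaussian matrix and the expectation is over $G$ only.

**Proposition 6 (Conditional Lower Bound).** *Let $R>0$, and let $K$ be a compact set of symmetric matrices of Frobenius norm $R$, determined by $\mathcal F$. Suppose that $0.9I\preceq\Sigma_b\preceq1.1I$ for all $b$ and that $w(K)\le c\sqrt nR$. Then, with conditional probability at least $1-Ce^{-cn}$,*

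$$\operatorname{dist}(\mathcal Z(D),\mathcal G)\ge c\sqrt nR\quad\text{for all }D\in K .$$

### 3.4 Risk Bounds

**Theorem 7 (Risk under Small Weight Decay).** *Assume (5). W.h.p., for every $\lambda\in[0,\sigma\sqrt{nd}\,]$ a solution exists, and every solution $\hat S$ satisfies*

$$\mathcal R(\hat S)\le C\sigma^2(\tau+\omega).$$

*If $\tau\le c\,\omega$, every solution also satisfies $\mathcal R(\hat S)\ge c\,\sigma^2\omega$.*

By Prop. 1, for $\lambda>0$ both bounds hold at every second-order critical point of (1) when $h\ge d$. They also hold at any critical point, of any width, that passes the test (3).

As an example, take a target of bounded rank and arbitrary size. The risk is of exact order $\sigma^2(n/d^2)^{2/5}$ for $d^{9/7}\ell^{9}\le n\le d^2\ell^{-31}$. Throughout this range the interpolant is consistent, while the order of its risk increases with $n$.

**Corollary 8 (The Scaling Law).** *Fix $\gamma>1/2$ and $\sigma>0$, and let $s_j=j^{-\gamma}$. There is $K_\gamma$ such that the following holds for $d\ell^{K_\gamma}\le n\le d^2\ell^{-K_\gamma}$ and deterministic $\lambda\in[0,\sigma\sqrt{nd}\,]$. Let $\hat S$ be the solution, with any ties broken by least Frobenius norm. For every $\varepsilon>0$, (4) holds with probability at least $1-\varepsilon-o(1)$, with constants depending only on $\gamma,\sigma,\varepsilon$.*

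## 4 Conclusions

We proved the scaling law conjectured in [4] for quadratic networks with small weight decay and $d\ll n\ll d^2$, including the overfitting exponent $2/5$. The rate has no logarithmic loss, but the range of $n$ excludes polylogarithmic windows at both ends. We did not identify the leading constant or treat the other phases of [4]. It would be interesting to extend the bounds to local minima of narrow networks that fail the test (3).

# Appendix

Put $\delta=d\ell^6/n$. Since $\rho\ge(d/n)^{2/7}\omega^{5/7}=d^{-2/7}$, the definitions and (5) give

$$d^{-2/7}\le\rho\le\ell^{-12},\qquad \delta\le\rho\ell^{-6},\qquad n\le d^2\rho^{5/2}\le\rho\,pd,\qquad d^{4/7}\le p\le2d\ell^{-18}.$$

We use these inequalities without further comment.

## A Auxiliary Results

We rely on the following standard facts. Here $g,g',G$ are independent and standard Gaussian.

**(F1)** For symmetric $Q$, we have $|g^\top Qg-\operatorname{tr}Q|\le2\|Q\|_F\sqrt s+2\|Q\|s$ with probability at least $1-2e^{-s}$ [14]. If $\operatorname{tr}Q=0$, comparison of second and fourth moments gives $\mathbb E|g^\top Qg|\ge c\|Q\|_F$.

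**(F2)** The singular values of a $q_1\times q_2$ matrix $G$, with $q_1\ge q_2$, lie within $\sqrt{q_2}+s$ of $\sqrt{q_1}$ with probability at least $1-2e^{-s^2/2}$. Chevet's inequality gives $\mathbb E\|AGA\|\le2\|A\|\|A\|_F$ [13].

**(F3)** For closed $\Omega\subset\mathbb R^n$,
$$\mathbb P(Xv\in\Omega\text{ for some unit }v)\le2\,\mathbb P(\operatorname{dist}(g,\Omega)\le|g'|),\qquad g\in\mathbb R^n,\ g'\in\mathbb R^d .$$
This is Gordon's comparison [15] applied to $\min_{|v|=1,\,z\in\Omega}\max_{|u|=1}\langle u,Xv-z\rangle$.

**(F4)** Let $F$ be a function of independent Haar matrices in $SO(n_b)$, $L$-Lipschitz for the joint Frobenius norm. Then $\mathbb P(|F-\mathbb EF|>s)\le2\exp(-c\,s^2\min_bn_b/L^2)$ [16, Thm. 5.17].

**(F5)** A set $K$ has an $\epsilon$-net of size at most $\exp(Cw(K)^2/\epsilon^2)$ (Sudakov). Let $Y$ be a random linear functional such that each $Y(D)$ is centered with sub-Gaussian norm at most $L\|D\|_F$. Then, for symmetric $K$, $\sup_K|Y|\le CL(w(K)+s\sup_K\|D\|_F)$ with probability at least $1-2e^{-s^2}$ (Talagrand). See [13, Secs. 7.4 and 8.6].

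**Lemma A.1 (Gaussian Design).** *Let $|\alpha|_\flat=|\alpha|+\sqrt d\,|\alpha|_\infty$.*

*(a) W.h.p., $\|X\|\le3d$ and $0.9I\preceq\Sigma_b\preceq1.1I$ for all $b$. Moreover, every submatrix $X_J$ of at most $2k$ rows has singular values in $[\sqrt d/2,2\sqrt d]$.*

*(b) For fixed $\alpha$ and $s\ge1$, $\mathbb P(\|M(\alpha)\|>Cs|\alpha|_\flat)\le e^{-sd}$.*

*(c) W.h.p., $|\langle M(\alpha),D\rangle|\le Cp\,|\alpha|_\flat\|D\|$ for all $\alpha$ and all $D$ of rank at most $2p$.*

**Proof.** Part (a) follows from (F2) and a union bound, since $k\log n=o(d)$. For (b), apply (F1) to $v^\top M(\alpha)v$ on a $1/4$-net of the sphere.

For (c), it suffices to bound the trilinear form $\operatorname{tr}F_1^\top M(\alpha)F_2$ over $|\alpha|_\flat\le1$ and contractions $F_1,F_2\in\mathbb R^{d\times2p}$. At a fixed triple it is a centered quadratic form in $X$, with Frobenius norm at most $\sqrt{2p/d}$ and operator norm at most $1/d$. Apply (F1) with $s=Cpd$ on a product of $1/8$-nets, which has at most $17^{n+4pd}$ elements. ∎

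Call a vector $e$ *small* if $|e|\lesssim\sqrt\rho$ and $|e|_\infty\lesssim\ell^{-2}\sqrt{\rho/d}$. For small $e$ and any $\beta$,

$$|\langle\beta,e\rangle|\lesssim\sqrt\rho\,N(\beta). \tag{6}$$

**Lemma A.2 (Grouped Noise).** *W.h.p.,*

$$d|\theta|_\infty^2\le\delta,\qquad \sqrt d\,\Big|\sum_i\theta_i^3\Big|\le\delta, \tag{7}$$

*$\langle\zeta,\theta\rangle=\sqrt n(1+O(\rho))$, and $\zeta/\sqrt n-\theta$ is small.*

**Proof.** W.h.p., $|\xi|_\infty\le3\sqrt\ell$, and both $|\xi|^2-n$ and $\sum\xi_i^3$ are at most $\ell\sqrt n\le\ell d$ in absolute value. The ranges of $\xi$ within the groups add up to at most $6\sqrt\ell$. Hence $|\xi-\bar\xi|_1\le12n_0\sqrt\ell$ and $|\xi-\bar\xi|^2\le72n_0\ell$. It follows that $|\bar\xi|^2=n(1+O(\delta))$, that $|\sum\bar\xi_i^3|\lesssim n_0\ell^{3/2}$, and that $\xi/\sqrt n-\theta$ is small. This also gives (7).

The entries of $\mathcal Z(S_{\rm tl})$ are independent and centered, with sub-exponential norm $O(\sqrt\rho)$ by (F1). They are independent of $\xi$. So w.h.p. this vector has norm $O(\sqrt{\rho n})$, entries $O(\ell\sqrt\rho)$, and inner product $O(\ell\sqrt\rho)$ with $\theta$. Together with $\langle\xi,\theta\rangle=|\bar\xi|$, this proves the remaining claims. ∎

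From now on we condition on a noise vector $\xi$ with the properties just used. The groups and $\theta$ are then deterministic, and $X$ is still standard Gaussian.

**Lemma A.3 (Largest Eigenvalue).** *Fix $\alpha$ with $|\alpha|^2\le1+\rho$, $d|\alpha|_\infty^2\le\rho$ and $\sqrt d\,|\sum\alpha_i^3|\lesssim\rho$. Then $\lambda_{\max}(M(\alpha))\le2+C\rho$ with probability at least $1-Ce^{-cd\rho^2}$.*

**Proof.** We have $\lambda_{\max}(M(\alpha))=\max_{|v|=1}F(Xv)$, where $F(z)=d^{-1/2}\sum\alpha_i(z_i^2-1)$. By (F3) it suffices to bound $F(g+e)$ over $|e|\le|g'|$. Add the nonnegative term $(|g'|^2-|e|^2)/d$ and maximize over all $e$. This gives

$$F(g+e)\le F(g)+\frac{|g'|^2}d+\sum_i\frac{\alpha_i^2g_i^2}{1-\sqrt d\,\alpha_i}.$$

The right side has mean $1+|\alpha|^2+\sqrt d\sum\alpha_i^3+O(\rho)\le2+C\rho$. Up to a constant, it is a Gaussian quadratic form with Frobenius norm $O(d^{-1/2})$ and operator norm $O(1/d)$. Apply (F1) with $s=d\rho^2$. ∎

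**Lemma A.4 (Small Balls).** *Let $G$ be $q_1\times q_2$ standard Gaussian, $q_1\ge q_2$, with $q_1$ large. For every fixed $Y$ and $\epsilon>0$,*

$$\mathbb P\big(\|G+Y\|_*\le\epsilon q_2\sqrt{q_1}\big)\le(C\epsilon)^{q_1q_2}.$$

**Proof.** Let $q=q_1q_2$. The operator norm ball of radius $3\sqrt{q_1}$ has Gaussian measure at least $1/2$, and so volume at least $1$. By the Blaschke–Santaló inequality, the product of its volume and that of its polar is at most the squared volume of the Euclidean unit ball, which is at most $(C/q)^q$. The trace norm ball in question is $3\epsilon q$ times this polar. Finally, the Gaussian density is at most $1$. ∎

**Conditioning on $\mathcal F$.** Write the rows in group $b$ as $X_b=O_b\Sigma_b^{1/2}$. By rotational invariance, given $\mathcal F$ the matrices $O_b/\sqrt{n_b}$ are independent, and each is distributed as $d$ columns of a Haar matrix in $SO(n_b)$. In particular $\mathbb E[x_ix_i^\top\mid\mathcal F]=\Sigma_b$ for $i\in b$. By (F4), an $L$-Lipschitz function $F$ of $O=(O_b)_b$ satisfies

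$$\mathbb P\big(|F-\mathbb E[F\mid\mathcal F]|>s\mid\mathcal F\big)\le2e^{-cs^2/L^2}. \tag{8}$$

Both $M$ and $V$ are determined by $\mathcal F$.

## B Proofs

### Proof of Proposition 1

The gradient of (2) is $\lambda\Lambda$, with $\Lambda=I-\mathcal Z^*(\alpha)$. Optimality over the cone means $\Lambda\succeq0$ and $\langle\Lambda,S\rangle=0$, which is (3).

At a critical point of (1) we have $\Lambda W=0$. If $\operatorname{rank}W=d$, then $\Lambda=0$. Otherwise, since $h\ge d$, there is a unit vector $q$ with $Wq=0$. The second derivative of (1) along $vq^\top$ is $2\lambda v^\top\Lambda v$, so second-order criticality gives $\Lambda\succeq0$. ∎

### Proof of Proposition 2

The norm bound is Lemma A.3 for $\pm\theta$. For the counts we use Gaussian integration by parts and the Poincaré inequality, as in [17].

Let $t_i=\sqrt d\,\theta_i$, so that $M=d^{-1}\sum t_i(x_ix_i^\top-I)$ and $\sum t_i^2=d$. Put $H_j=d^{-1}\sum t_i^jx_ix_i^\top$. By (7) and Lemma A.1(b),

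$$\|H_2-I\|\lesssim s\sqrt\delta,\qquad\|H_3\|\lesssim s\delta \tag{9}$$

with probability at least $1-2e^{-sd}$, for all $s\ge1$.

For dyadic $\eta\in[\rho/2,1]$ let $z=2+\mathrm i\eta$ and $\mathsf G=(M-z)^{-1}$. Set

$$\hat m(\eta)=\tfrac1d\operatorname{tr}\mathsf G,\qquad m=\mathbb E\hat m,\qquad \hat a=\tfrac1d\|\mathsf G\|_*,\qquad U_j=\tfrac1d\operatorname{tr}(H_j\mathsf G).$$

Then $|\hat m|\le\hat a$ and $|U_j|\le\|H_j\|\hat a$. The squared gradient of $d^{-1}\operatorname{tr}f(M)$ with respect to $X$ is $4d^{-3}\operatorname{tr}(H_2|f'(M)|^2)$. The Poincaré inequality therefore gives

$$\operatorname{Var}\hat m+\operatorname{Var}\hat a\lesssim d^{-2}\eta^{-4}\lesssim\rho^3. \tag{10}$$

Let $q_i=x_i^\top\mathsf Gx_i/d$. Integration by parts in $x_i$ gives

$$\mathbb Eq_i=m-t_i\,\mathbb E[\hat mq_i]-t_id^{-2}\,\mathbb E[x_i^\top\mathsf G^2x_i].$$

Sum this identity with weights $t_i/d$, using $1+z\hat m=d^{-1}\sum t_i(q_i-\hat m)$, and again with weights $t_i^2/d$. Since $d^{-2}|\operatorname{tr}H_j\mathsf G^2|\le\|H_j\|/(d\eta^2)$, we obtain

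$$1+zm=-\mathbb E[\hat mU_2]+O(\rho^{3/2}),\qquad \mathbb EU_2=m-\mathbb E[\hat mU_3]+O(\rho^{3/2}). \tag{11}$$

We show by downward induction on dyadic $\eta$ that $\operatorname{Im}m(\eta)\le2$ and $\operatorname{Im}m(\eta)\asymp\sqrt\eta$. We have $\operatorname{Im}m(1)\le1$ and $\operatorname{Im}m(\eta)\le2\operatorname{Im}m(2\eta)$. So the induction hypothesis bounds $\operatorname{Im}m$ by $4$ at all dyadic scales in $[\eta,1]$. Splitting the spectrum dyadically gives

$$\hat a\lesssim1+\sum_{j\ge0:\,2^j\eta\le1}\operatorname{Im}\hat m(2^j\eta).$$

Hence $\mathbb E\hat a\lesssim\ell$, and $\mathbb E\hat a^2\lesssim\ell^2$ by (10). Now (9), (10) and (11) yield

$$|1+zm+m^2|\lesssim\ell\rho^{3/2}+\ell^3\delta\lesssim\rho/\ell .$$

Here the event that (9) fails for $s=1$ contributes an exponentially small amount, because $\hat a\le1/\eta$.

The two roots $m_\pm$ of $1+zm+m^2$ satisfy $\operatorname{Im}m_+\asymp\sqrt\eta$, $\operatorname{Im}m_+\le1$ and $\operatorname{Im}m_-\le-\operatorname{Im}m_+$. As $\operatorname{Im}m>0$, we have $|m-m_-|\gtrsim\sqrt\eta$. Thus $|m-m_+|\lesssim\sqrt\eta/\ell$, which completes the induction.

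By (10) and Chebyshev's inequality at the $O(\ell)$ dyadic scales, w.h.p. $\operatorname{Im}\hat m(\eta)\asymp\sqrt\eta$ at all of them, and hence for all $\eta\in[\rho,1]$. Let $\mathcal N(\eta)$ be the number of eigenvalues within $\eta$ of $2$. Then $\mathcal N(\eta)\le2d\eta\operatorname{Im}\hat m(\eta)\lesssim d\eta^{3/2}$. With the norm bound, this gives the upper count, which is trivial for $\eta>1$.

For $L\ge1$ we also have

$$\operatorname{Im}\hat m(\eta)\le\frac{\mathcal N(L\eta)}{d\eta}+\frac2L\operatorname{Im}\hat m(L\eta).$$

A large constant $L$ gives $\mathcal N(L\eta)\gtrsim d\eta^{3/2}$ for $\rho\le\eta\le1/L$. Taking $\eta$ to be a large multiple of $\rho$ makes this count at least $p$. ∎

### The Inputs in the Top Eigenspace

Let $a_i=V^\top x_i$ and $u_i=(|a_i|^2-p)/(p\sqrt d)$, so that $\langle\alpha,u\rangle=p^{-1}\operatorname{tr}V^\top M(\alpha)V$. By Prop. 2, $\langle\theta,u\rangle=2+O(\rho)$.

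**Lemma B.1.** *W.h.p. the following hold.*

*(a) $p/2\le|a_i|^2\le2p$ for all $i$, and $u-2\theta$ is small.*

*(b) For every projector $P$ of rank $\lceil p/2\rceil$ in $\mathbb R^p$, at most $Cp\ell$ indices satisfy $|Pa_i|\le\sqrt p/4$.*

**Proof.** Condition on $\mathcal F$, with the $\Sigma_b$ as in Lemma A.1(a).

(a) For $i\in b$ let $\pi_i=\operatorname{tr}V^\top\Sigma_bV\in[0.9p,1.1p]$. This is both the conditional mean of $|a_i|^2$ and its average over the group. The function $|a_i|$ is $O(1)$-Lipschitz in $O$. By (8), $|a_i|-\sqrt{\pi_i}$ has sub-Gaussian norm $O(1)$. The Euclidean norm of the vector of these differences is also $O(1)$-Lipschitz. So w.h.p. that vector has entries $O(\sqrt\ell)$ and norm $O(\sqrt n)$.

This proves the bounds on $|a_i|$. With $\bar u$ the projection of $u$ on $\mathcal G$, it also gives $|u-\bar u|\lesssim\sqrt{n/(pd)}$ and $|u-\bar u|_\infty\lesssim\sqrt{\ell/(pd)}$. Hence $u-\bar u$ is small.

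Next, without conditioning, take a $1/2$-net of the unit sphere of $\mathcal G\cap\theta^\perp$. It has at most $5^{n/n_0}=e^{o(d\rho^2)}$ points $\nu$, each with $|\nu|_\infty\le n_0^{-1/2}$. By (7), each vector $\theta+\sqrt\rho\,\nu$ satisfies the hypotheses of Lemma A.3. So w.h.p. $\langle\theta+\sqrt\rho\,\nu,u\rangle\le2+C\rho$ on the whole net, that is, $\langle\nu,\bar u\rangle\lesssim\sqrt\rho$. Therefore $|\bar u-2\theta|\lesssim\sqrt\rho$. This vector lies in $\mathcal G$, so its entries are $O(\sqrt{\rho/n_0})$, and it is small.

(b) Let $F_P=\big(\sum_i(\sqrt p/2-|Pa_i|)_+^2\big)^{1/2}$, an $O(1)$-Lipschitz function of $O$. Since $\mathbb E[|Pa_i|^2\mid\mathcal F]\ge0.45p$, (8) gives $\mathbb E[F_P^2\mid\mathcal F]\lesssim np\,e^{-cp}\le1$. Apply (8) on a $d^{-10}$-net of projectors, of size $e^{Cp^2\ell}$. W.h.p. $F_P^2\lesssim p^2\ell$ on the net, and hence for all $P$. Each index counted in (b) contributes at least $p/16$ to $F_P^2$. ∎

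### Proof of Proposition 3

We work on the events of Lemmas A.1 and B.1, Prop. 2, and (9) with $s=1$. Given $J$ and $\nu$, let $\Gamma_1$ and $\Gamma_2$ have rows $\theta_ia_i^\top$ and $\nu_ia_i^\top$ for $i\notin J$. Let $\Pi$ be the projector on the range of $\Gamma_1$, and let $q=\lceil p/4\rceil$. Write $\sigma_j$ for the $j$-th largest singular value.

*Step 1.* We show that

$$\sigma_p(\Gamma_1)\ge0.9,\qquad\sigma_q((I-\Pi)\Gamma_2)\ge1/7. \tag{12}$$

The first bound holds because $\Gamma_1^\top\Gamma_1\succeq V^\top H_2V-4\delta I$.

Let $P$ project on the $\lceil p/2\rceil$ smallest right singular directions of $\Gamma_2$. By Lemma B.1(b),

$$\|\Gamma_2P\|_F^2\ge\frac p{16}\big(1-Cp\ell|\nu|_\infty^2\big)\ge\frac p{32}.$$

So $|\Gamma_2v|\ge|v|/6$ on a subspace of dimension at least $p/2$.

Next, $\Gamma_1^\top\Gamma_2=\langle\theta,\nu\rangle I+\sqrt d\,V^\top M(\theta\odot\nu)V$, where $\odot$ is the entrywise product. By Lemma A.1(c) its trace norm is at most $p/\ell+Cp\sqrt\delta\,\ell^5\lesssim p/\ell$. So $|\Pi\Gamma_2v|\lesssim|v|/\ell$ on a subspace of codimension at most $p/4$. Intersecting the two subspaces proves (12).

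*Step 2.* Let $\epsilon=d^{-10}$. Fix an $\epsilon$-net, in operator norm, of the $d\times p$ matrices with orthonormal columns. For each $J$, fix an $\epsilon$-net of the unit vectors that vanish on $J$. There are at most $n^k(3/\epsilon)^{pd+n}$ resulting triples $(J,\tilde V,\tilde\nu)$. Define $\tilde\Gamma_1,\tilde\Gamma_2,\tilde\Pi$ from such a triple as before. Let $\tilde V_\perp$ be an orthonormal basis of the complement of $\tilde V$. Let $\tilde Q$ project on the vectors orthogonal to both $\tilde V$ and $\{x_i:i\in J\}$.

Suppose that the proposition fails with a constant $c_1$, for some $J,\nu,a$. Then the nearest triple satisfies

1. $\sigma_p(\tilde\Gamma_1)\ge1/2$ and $\sigma_q((I-\tilde\Pi)\tilde\Gamma_2)\ge1/8$;
2. $\|\tilde V_\perp^\top M\tilde V\|\le6\epsilon$;
3. $\|\tilde QM(\tilde\nu)\tilde V\|_*\le2c_1p$.

Item 1 follows from (12) and $\|X\|\le3d$. Item 2 holds because the range of $V$ is exactly invariant under $M$, and $\|M\|\le3$. For item 3, replacing $(V,\nu)$ by $(\tilde V,\tilde\nu)$ changes $\|Q_J(M(\nu)+aI)V\|_*$ by $O(pd^2\epsilon)$. We then multiply by $\tilde Q$, which removes the term $aI$.

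*Step 3.* We bound the probability of items 1–3 for a fixed triple, under the Gaussian law of $X$. Condition on $X\tilde V$ and $X_J$. These determine item 1, which we may assume. They also determine $\tilde Q$, whose rank is at least $d/2$. The matrix $G=X_{J^c}\tilde V_\perp$ remains standard Gaussian.

The matrix $\sqrt d\,\tilde V_\perp^\top M\tilde V$ equals $G^\top\tilde\Gamma_1$ plus a fixed matrix. By item 1 and Lemma A.4, item 2 has probability at most $(C\epsilon)^{p(d-p)}$.

Condition further on $G^\top\tilde\Gamma_1$, which is independent of $G^\top(I-\tilde\Pi)$. Then $\sqrt d\,\tilde QM(\tilde\nu)\tilde V$ equals $\tilde Q\tilde V_\perp G^\top(I-\tilde\Pi)\tilde\Gamma_2$ plus a fixed matrix. Restrict it to the top $q$ right singular directions of $(I-\tilde\Pi)\tilde\Gamma_2$. By Lemma A.4, for small $c_1$ item 3 has probability at most $(Cc_1)^{pd/8}$.

The union bound gives a total probability of at most

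$$n^k(3/\epsilon)^{pd+n}(C\epsilon)^{p(d-p)}(Cc_1)^{pd/8}\le e^{C\ell(k+n+p^2)}\,(C'c_1)^{pd/8}.$$

Since $\ell(k+n+p^2)=o(pd)$, this tends to zero for a small enough absolute constant $c_1$. ∎

### Proof of Proposition 4

The argument is deterministic on the preceding events. Write $N=N(\beta)$, $t=\lambda_{\max}(M(\theta+\beta))$ and $\Lambda=tI-M(\theta+\beta)\succeq0$. Since $\beta\perp\zeta$, we may subtract multiples of $\zeta/\sqrt n$ from $u$ and $\theta$. Lemmas A.2 and B.1(a) and (6) then give

$$|\langle\beta,u\rangle|+|\langle\beta,\theta\rangle|\lesssim\sqrt\rho\,N. \tag{13}$$

This holds for every $\beta\perp\zeta$, whatever the value of $N$.

We may assume that $\operatorname{gap}(\beta)\le N^2$. Then $t=\operatorname{gap}(\beta)+\langle\theta+\beta,u\rangle=2+O(N^2)$, and so

$$\|(tI-M)V\|\lesssim N^2. \tag{14}$$

For $E\in\mathbb R^{d\times p}$ put $D=(V+E)(V+E)^\top-VV^\top$. Since $\Lambda\succeq0$,

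$$p\operatorname{gap}(\beta)\ge-\langle\Lambda,D\rangle=\langle M(\beta),D\rangle-\langle tI-M,D\rangle. \tag{15}$$

We choose $E$ according to whether $\beta$ is spread out or nearly sparse, a dichotomy familiar from [18]. Let $\varphi=|\beta_J|_1/\sqrt d\le\ell^2N\le\ell^{-3}$.

*Case 1: $|\beta'|\ge N/2$.* We have $|\beta'|_\infty\le|\beta_J|_1/k\lesssim\ell^4N/\sqrt d$, and so $|\beta'|_\flat\le1$. By (7) and (13), $|\langle\beta',\theta\rangle|\lesssim\sqrt\rho\,N$. Thus $\nu=\beta'/|\beta'|$ satisfies the hypotheses of Prop. 3.

Also, $Q_JM(\beta_J)$ is a multiple of $Q_J$, with coefficient at most $\varphi$ in absolute value. By Prop. 3, $Y=Q_JM(\beta)V$ has $\|Y\|_*\gtrsim pN$. Choose $F$ with $F=Q_JF$, $\|F\|\le1$ and $\langle F,Y\rangle=\|Y\|_*$, and set $E=\epsilon NF$. By (14), (15) and Lemma A.1(c),

$$\operatorname{gap}(\beta)\ge c\epsilon N^2-C\epsilon N^3-C\epsilon^2N^2 .$$

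A small constant $\epsilon$ gives the claim.

*Case 2: $|\beta'|<N/2$.* Now $\varphi\ge\ell^2N/2\ge\ell^2|\beta'|$. Let $J'\supset J$ index the $2k$ largest entries of $\beta$, and let $\beta''=\beta-\beta_{J'}$. Then $|\beta''|_\infty\le|\beta'|/\sqrt k$, so $|\beta''|_\flat\lesssim\varphi/\ell$. Also $\varphi\le|\beta_{J'}|_1/\sqrt d\le2\varphi$. Take

$$E=\varphi\,X_{J'}^\top(X_{J'}X_{J'}^\top)^{-1}\operatorname{diag}(\operatorname{sign}\beta_i)_{i\in J'}\,X_{J'}V .$$

Then $(V+E)^\top x_i=(1+\varphi\operatorname{sign}\beta_i)a_i$ for $i\in J'$. Lemmas A.1(a) and B.1(a) give $\|E\|\lesssim\varphi$ and $\|E\|_F\lesssim\varphi\sqrt p/\ell$. So $\|D\|\lesssim\varphi$ and $|\operatorname{tr}D|\lesssim p\varphi/\ell$. Therefore

$$\langle M(\beta_{J'}),D\rangle=\frac1{\sqrt d}\sum_{i\in J'}\Big[(2\varphi|\beta_i|+\varphi^2\beta_i)|a_i|^2-\beta_i\operatorname{tr}D\Big]\ge\frac{p\varphi^2}2-\frac{Cp\varphi^2}\ell .$$

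By Lemma A.1(c) and (14), both $\langle M(\beta''),D\rangle$ and $\langle tI-M,D\rangle$ are $O(p\varphi^2/\ell)$. So (15) gives $\operatorname{gap}(\beta)\ge\varphi^2/4\ge N^2$. ∎

### Proof of Theorem 5

The function $f(\beta)=\lambda_{\max}(M(\theta+\beta))$ is convex on $\zeta^\perp$, and $f(0)\le2+C\rho$. By (13),

$$f(\beta)\ge2-C\rho-C\sqrt\rho\,N(\beta)+\operatorname{gap}(\beta).$$

By Prop. 4, there is a constant $L$ such that $f(\beta)\ge f(0)$ whenever $N(\beta)=L\sqrt\rho$. Since $N$ is positively homogeneous, convexity along rays gives $f(\beta)\ge f(0)\ge2-C\rho$ whenever $N(\beta)\ge L\sqrt\rho$. For smaller $N(\beta)$ we use $\operatorname{gap}\ge0$. Thus $f\ge2-C'\rho$ on all of $\zeta^\perp$.

Any $\alpha$ with $\langle\alpha,\zeta\rangle>0$ equals $\frac{\langle\alpha,\zeta\rangle}{\langle\theta,\zeta\rangle}(\theta+\beta)$ for some $\beta\perp\zeta$. By Lemma A.2, every $\alpha\in\mathbb R^n$ therefore satisfies

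$$\langle\alpha,\zeta\rangle\le B_0\max\{\lambda_{\max}(\mathcal Z^*(\alpha)),0\},\qquad B_0=\tfrac12(1+C\rho)\sqrt{n/d}.$$

This proves the first claim. The right side is the support function of the compact convex set $\{\mathcal Z(S):S\succeq0,\ \operatorname{tr}S\le B_0\}$. So this set contains $\zeta$. ∎

### Proof of Proposition 6

All probabilities are conditional on $\mathcal F$. For $i\in b$ let $e_i(D)=x_i^\top Dx_i-\langle\Sigma_b,D\rangle$. The vector $e(D)$ is the projection of $\mathcal Z(D)$ on $\mathcal G^\perp$. It suffices to show that the seminorm $\Phi(D)=|e(D)|_1$ is at least $cnR$ on $K$.

Let $D_b=\Sigma_b^{1/2}D\Sigma_b^{1/2}$ and let $o_i$ be the rows of $O_b$. Then $e_i(D)=o_i^\top D_bo_i-\operatorname{tr}D_b$. Let $\bar D_b$ be the traceless part of $D_b\oplus0\in\mathbb R^{n_b\times n_b}$. Then $e_i(D)$ has the law of $n_b\,g^\top\bar D_bg/|g|^2$. The norm and direction of $g$ are independent, so by (F1) and $n_b\ge2d$,

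$$\mathbb E|e_i(D)|=\mathbb E|g^\top\bar D_bg|\gtrsim\|D\|_F .$$

Since $O_b^\top O_b=n_bI$, any two configurations $O,O'$ satisfy

$$\sum_b\sum_{i\in b}\big|(o_i-o_i')^\top D_b(o_i+o_i')\big|\le2\sqrt n\,\max_b\|D_b\|_F\,\|O-O'\|_F .$$

By (8), this has two consequences. First, for fixed $D\in K$, we have $\Phi(D)\ge c_2nR$ with probability at least $1-2e^{-c_3n}$. Second, for each sign vector $\varsigma\in\{\pm1\}^n$, the centered linear functional $\langle\varsigma,e(D)\rangle$ has sub-Gaussian norm $O(\sqrt n\|D\|_F)$.

Suppose that $w(K)\le c_4\sqrt nR$. Let $K'$ be the set of elements of $K-K$ with Frobenius norm at most $\epsilon R$. Apply (F5) with $s=2\sqrt n$ and take a union bound over $\varsigma$. This gives $\sup_{K'}\Phi\le C(c_4+\epsilon)nR$ with probability at least $1-2e^{-n}$.

By (F5), $K$ has an $\epsilon R$-net of size at most $\exp(Cc_4^2n/\epsilon^2)$. Choose first $\epsilon$ and then $c_4$ small. With probability at least $1-Ce^{-cn}$, we then have $\Phi\ge c_2nR$ on the net and $\Phi\le c_2nR/2$ on $K'$. The triangle inequality completes the proof. ∎

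### Proof of Theorem 7

Solutions exist for $\lambda>0$ by coercivity. For $\lambda=0$ they exist because $S_{\rm hd}+S$ interpolates, with $S$ from Thm. 5.

Let $B=\sqrt{n/d}$. Let $T=t_0I-M$, where $t_0=2+C\rho$ is chosen from Prop. 2 so that $0\preceq T\preceq5I$. For a solution $\hat S$ set

$$\Delta=\hat S-S_{\rm hd},\qquad\kappa=1-\frac\lambda{2\sqrt{nd}}\in[\tfrac12,1],\qquad z=\mathcal Z(\Delta)-\kappa\zeta .$$

By Lemma A.2,

$$\langle M,\Delta\rangle=\kappa B(1+O(\rho))+\langle\theta,z\rangle/\sqrt d. \tag{16}$$

*Step 1: the solution lies at the edge.* We claim that

$$\langle T,\Delta\rangle+|z|^2/\sqrt{nd}\le C\rho B. \tag{17}$$

If $\lambda=0$, then $z=0$, and $\operatorname{tr}\Delta\le(1+C\rho)B/2$ by Thm. 5. So (17) follows from (16).

If $\lambda>0$, the vector in Prop. 1 is $\alpha=\zeta/(2\sqrt{nd})-z/\lambda$. By (3) and $S_{\rm hd}\succeq0$, we have $\operatorname{tr}\Delta\le\langle\alpha,\mathcal Z(\Delta)\rangle=\kappa\langle\alpha,\zeta\rangle+\langle\alpha,z\rangle$. Thm. 5 gives

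$$\operatorname{tr}\Delta\le\frac{\kappa(1+C\rho)B}2+\frac{\langle\zeta,z\rangle}{2\sqrt{nd}}-\frac{|z|^2}\lambda .$$

Multiply by $t_0$ and subtract (16). Since $|t_0\zeta/(2\sqrt n)-\theta|\lesssim\sqrt\rho$ and $\lambda\le\sqrt{nd}$,

$$\langle T,\Delta\rangle\le C\rho B+C\sqrt{\rho/d}\,|z|-2|z|^2/\sqrt{nd}.$$

Young's inequality gives (17).

Let $P$ project on the kernel of $S_{\rm hd}$. Put $\Delta_2=P\Delta P=P\hat SP\succeq0$, $\Delta_1=\Delta-\Delta_2$ and $r=\|\Delta\|_F/\sqrt\rho$. The rank of $\Delta_1$ is at most $2\rho n/d$. With (17), this gives

$$\|\Delta_1\|_*+\langle T,\Delta_2\rangle\lesssim\rho B(1+r),\qquad|z|^2\lesssim\rho n(1+r). \tag{18}$$

Combining (16) and (18),

$$t_0\operatorname{tr}\Delta_2=\kappa B+B\cdot O\Big(\rho(1+r)+\sqrt{\rho(1+r)}\Big). \tag{19}$$

*Step 2: upper bound.* Let $L$ be a large constant, $\eta=L\rho$ and $R=L\sqrt\rho$. Let $K$ be the set of symmetric matrices $D=D_1+D_2$ such that

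$$\|D\|_F=R,\qquad\|D_1\|_*\le C_1\eta B,\qquad D_2\succeq0,\qquad\langle T+\eta I,D_2\rangle\le C_1\eta B .$$

This set is determined by $\mathcal F$. If $r\ge L$, then (18) and (19) show that $D=(L/r)\Delta$ lies in $K$, for a constant $C_1$ that does not depend on $L$ once $d$ is large. Since $\operatorname{dist}(\zeta,\mathcal G)\lesssim\sqrt{\rho n}$, we also get

$$\operatorname{dist}(\mathcal Z(D),\mathcal G)\lesssim(L/r)\sqrt{\rho nr}\le\sqrt{n/L}\;R. \tag{20}$$

Let $A=(T+\eta I)^{-1/2}$. Then $\|A\|\le\eta^{-1/2}$. Summing the counts of Prop. 2 over dyadic scales gives $\|A\|_F^2\lesssim d$. By (F2),

$$w(K)\lesssim\eta B\,\big(\mathbb E\|G\|+\mathbb E\|AGA\|\big)\lesssim\sqrt{\eta n}=\sqrt{n/L}\;R .$$

For large $L$, Prop. 6 applies to $K$, and its conclusion contradicts (20). Hence w.h.p. $r<L$, for all $\lambda$ and all solutions at once. It follows that $\|\hat S-S_\star\|_F\le\|\Delta\|_F+\|S_{\rm tl}\|_F\lesssim\sqrt\rho$.

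*Step 3: lower bound.* Since $r<L$, (18) and (19) give $\operatorname{tr}\Delta_2\ge B/5$ and $\langle T,\Delta_2\rangle\lesssim\rho B$. Let $\Pi$ be the spectral projector of $T$ on $[0,C_2\rho]$. For a large constant $C_2$, Markov's inequality gives $\langle\Pi,\Delta_2\rangle\ge B/10$. By Prop. 2, $\operatorname{rank}\Pi\lesssim d\rho^{3/2}$. The Cauchy–Schwarz inequality then gives

$$\|\Delta\|_F^2\ge\|\Delta_2\|_F^2\gtrsim\frac{B^2}{d\rho^{3/2}}=\frac{\omega^{5/2}}{\rho^{3/2}}.$$

If $\tau\le\omega$, this is at least $c_5\omega$. So $\|\hat S-S_\star\|_F\ge\sqrt{c_5\omega}-\sqrt\tau\gtrsim\sqrt\omega$ whenever $\tau\le\min\{1,c_5/4\}\,\omega$. ∎

### Proof of Corollary 8

Constants may now depend on $\gamma$ and $\sigma$. For $K_\gamma$ large, (5) holds and $\tau\asymp(d/n)^{1-1/(2\gamma)}$. Thm. 7 gives the upper bound, and it gives the lower bound when $\tau\le c\omega$. It remains to show that $\mathcal R(\hat S)\gtrsim\tau$, for which we use Fano's method. Set $\hat S=0$ if there is no solution.

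Fix $\epsilon>0$ and let $j_0=\lceil(n/(\epsilon d))^{1/(2\gamma)}\rceil=o(d)$. Let $S_0$ be the part of $S_\star$ with indices $j>j_0$. Then $\|S_0\|^2\le\epsilon d/n$ and $\|S_0\|_F^2\asymp j_0^{1-2\gamma}$. Splitting the trace at the index $\sqrt{j_0d}$ and applying the Cauchy–Schwarz inequality shows that $(\operatorname{tr}S_0)^2=o(d\|S_0\|_F^2)$.

Let $U$ be a Haar rotation of the range of $S_0$, and let $S_U=S_\star-S_0+US_0U^\top$. Let $\mathbb P_1$ be the joint law of $U$ and data with target $S_U$. Let $\mathbb P_0$ be the law of $U$ and independent data with target $S_\star-S_0$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=n\|S_0\|_F^2/\sigma^2$, which tends to infinity.

Consider the event $\mathcal A=\{\|\hat S-S_U\|_F\le\|S_0\|_F/2\}$. For fixed $\hat S$, the function $U\mapsto\|\hat S-S_U\|_F$ is $2\|S_0\|$-Lipschitz. Its second moment is at least

$$\|S_0\|_F^2-\frac{(\operatorname{tr}S_0)^2}{d-j_0}=(1-o(1))\|S_0\|_F^2 .$$

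By (F4), $\mathbb P_0(\mathcal A)\le2\exp(-cn\|S_0\|_F^2/\epsilon)$. The data processing inequality gives

$$\mathbb P_1(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal A))}\lesssim\epsilon .$$

The estimator is equivariant under rotations of the inputs, so its error has the same law for $S_U$ as for $S_\star$. Hence $\mathcal R(\hat S)\ge\|S_0\|_F^2/2\gtrsim\epsilon^{1-1/(2\gamma)}\tau$ with probability at least $1-C\epsilon$. Choosing $\epsilon$ to be a small multiple of $\varepsilon$ completes the proof. ∎
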